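# An All-or-Nothing Undecidability Theorem for the Minimum MSE of MIMO Multi-Relay Networks With Block Processing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the smallest mean square error (MSE) with which parallel relays can convey a Gaussian vector source to a multi-antenna destination under a power constraint. The MSE is normalized to lie between 0 and 1, the nodes may process blocks of any length, and the numbers of relays and antennas are part of the input. For every $\varepsilon\in(0,1/2)$, we prove that no algorithm can distinguish two cases: 1) some linear design attains MSE at most $\varepsilon$, and 2) every scheme, linear or not, has MSE at least $1-\varepsilon$, even with $1/\varepsilon$ times the power. Hence no algorithm has a smaller worst-case error than the constant guess $1/2$. The theorem uses independent source streams with two different variances. For linear designs, equal variances suffice, and the best achievable rate cannot be approximated within any constant factor either. For linear symbol-by-symbol processing with $M$ relays, the corresponding distinction is NP-hard with $\varepsilon=M^{-c}$, for an absolute constant $c>0$. We also construct networks in which the joint design of the relays and the equalizer has a local minimum of at least $1-\varepsilon$ and a global minimum of at most $\varepsilon$. This disproves, for general networks, a conjecture of Zhao and Champagne.

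**Index Terms**—Distributed array gain, joint source-channel coding, MIMO, MMSE, non-regenerative relay, undecidability.

## I. INTRODUCTION

Relays that operate in parallel can make their signals add coherently at a destination while their noises do not. The resulting distributed array gain is a main reason to deploy several relays in a multiple-input multiple-output (MIMO) system [1]. A designer would like to know how much of this gain a given network can deliver.

For one non-regenerative relay, the minimum mean square error (MMSE) design diagonalizes the two hops [2], [3]. No comparable solution is known for several relays with transmit power constraints [4]. Zhao and Champagne [5] found the optimal relaying matrices in closed form for a fixed equalizer and a weighted sum power constraint. They then optimized the equalizer by local search. Their experiments reached the same solution from every starting point, and they conjectured that it is globally optimal [5, Sec. VII-B].

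With a Gaussian source, the same model describes a sensor network with a coherent multiple-access channel [6]. Linear processing is optimal among all codes in the symmetric scalar network [7] and under certain matching conditions [8]. On the other hand, exact linear design with orthogonal, dimension-limited links is NP-hard [9].

The closest earlier work is that of Wydaeghe [10], which builds on the theorem MIP\* = RE [11]. It constructs a Gaussian relay network whose capacity is not computable. It also shows that the best worst-case error of a capacity estimate for $N$ nodes is of order $N$ bits. These statements concern message transmission and additive errors. They do not exclude an estimate within a constant factor, or a test that tells a very good network from a useless one.

In this paper, we show that no such test exists for the MSE in the model of [5] with block processing. It is undecidable whether a linear design recovers almost all of the source energy or no scheme recovers more than a negligible part of it (Theorem 10). No larger gap is possible for a quantity between 0 and 1.

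The construction has three further consequences. Firstly, local search in the original problem of [5] can stop at an almost useless design although an almost perfect one exists (Theorem 3). Secondly, the all-or-nothing question for that problem is NP-hard (Theorem 4). Thirdly, the best rate of linear block relaying cannot be approximated within any constant factor (Corollary 8). All of these are worst-case statements about networks with many single-antenna relays and many source and destination antennas. They do not concern typical fading channels or a fixed number of relays.

Several ingredients have precedents. Interference avoidance was related to independent sets in [12]. Conflict graphs on question-answer pairs come from [13] and, for entangled games, from [14]. Measurement operators are used as signal subspaces in [10]. Correlation bounds for nonlinear sensors appear in [7], and comparisons of Gaussian-smoothed distributions in [15]. The new steps are three:

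- Proposition 2 makes a fully cooperative destination behave like separate receivers under prescribed interference.
- Proposition 6 extracts a game strategy from a design that is only slightly better than useless, with a loss independent of the size of the game.
- Proposition 9 transforms a network so that nonlinear processing brings almost no gain.

Section II defines the model and Section III gives the network construction. Sections IV, V and VI treat symbol-by-symbol designs, linear block designs and arbitrary schemes, in that order. Section VII concludes.

We write $\mathbf e_i$ for a standard basis vector, $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\preceq$ for the positive semidefinite order. Logarithms are natural. For block length $L$, we put $\tau(\mathbf X)\triangleq\mathrm{tr}(\mathbf X)/L$ and $\|\mathbf X\|^2\triangleq\tau(\mathbf X^H\mathbf X)$, whatever the size of $\mathbf X$. Every square matrix satisfies

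$$|\tau(\mathbf X)|^2\le \frac{\mathrm{rank}(\mathbf X)}{L}\,\|\mathbf X\|^2. \tag{1}$$

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The source has $N_S$ streams, the destination has $N_D$ antennas, and there are $M$ single-antenna relays. There is no direct link. The source is circularly symmetric complex Gaussian and independent over time, with a positive diagonal covariance $\mathbf R_s$. All noises are independent standard complex Gaussian.

Over a block of $L$ symbols, relay $k$ receives $\mathbf x_k\in\mathbb C^L$ and transmits $\mathbf y_k\in\mathbb C^L$. The destination receives $\mathbf r$, where

$$\mathbf x_k=(\mathbf h_k^T\otimes\mathbf I_L)\mathbf s+\mathbf w_k,\qquad \mathbf r=\sum_{k=1}^M\mathbf g_k\otimes\mathbf y_k+\mathbf n. \tag{2}$$

The channel vectors $\mathbf h_k$ and $\mathbf g_k$ are constant and known everywhere. In this paper their entries are real and have rational squares. Variances and power budgets are rational, so every instance has a finite description.

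A *scheme* consists of measurable maps $\mathbf x_k\mapsto\mathbf y_k$ and $\mathbf r\mapsto\hat{\mathbf s}$. It is a *linear design* if $\mathbf y_k=\mathbf F_k\mathbf x_k$ and $\hat{\mathbf s}=\mathbf Q\mathbf r$.

### B. Problem Formulation

The normalized MSE and the sum power constraint are

$$D\triangleq\frac{\mathrm E\|\mathbf s-\hat{\mathbf s}\|_2^2}{L\,\mathrm{tr}(\mathbf R_s)},\qquad \frac1L\sum_k\mathrm E\|\mathbf y_k\|_2^2\le P. \tag{3}$$

Per-relay constraints bound each term of the sum separately. Let $D_L^{\rm lin}(P)$ and $D_L^{\rm all}(P)$ be the infima of $D$ over linear designs and over all schemes. Their infima over $L$ are denoted by $D^{\rm lin}(P)$ and $D^{\rm all}(P)$. Thus

$$0\le D^{\rm all}(P)\le D^{\rm lin}(P)\le D_1^{\rm lin}(P)\le1.$$

The joint design problem of [5] is to find $D_1^{\rm lin}(P)$, while $D^{\rm all}(P)$ is the information-theoretic limit.

Suppose that $\mathbf R_s=\mathbf I$, and put $\mathbf Z_k\triangleq\mathbf Q(\mathbf g_k\otimes\mathbf I_L)$. Relay $k$ then has power $(1+\|\mathbf h_k\|_2^2)\|\mathbf F_k\|^2$, and

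$$N_SD=\Big\|\mathbf I-\sum_k\mathbf Z_k\mathbf F_k(\mathbf h_k^T\otimes\mathbf I_L)\Big\|^2+\sum_k\|\mathbf Z_k\mathbf F_k\|^2+\|\mathbf Q\|^2. \tag{4}$$

For fixed relays, $\mathbf r$ equals $\mathbf T\mathbf s$ plus noise of some covariance $\mathbf N\succeq\mathbf I$. Let $\mathbf W\triangleq\mathbf T^H\mathbf N^{-1}\mathbf T$. The MMSE equalizer $\mathbf Q^\star=(\mathbf I+\mathbf W)^{-1}\mathbf T^H\mathbf N^{-1}$ has error covariance $(\mathbf I+\mathbf W)^{-1}$ and satisfies

$$\mathbf Q^\star\mathbf Q^{\star H}\preceq\mathbf Q^\star\mathbf N\mathbf Q^{\star H}=\mathbf W(\mathbf I+\mathbf W)^{-2}\preceq\mathbf I/4. \tag{5}$$

Lower bounds on $D$ therefore need only cover $\|\mathbf Q\|_{\rm op}\le1$.

## III. NETWORKS WITH PRESCRIBED INTERFERENCE

In this section, we build networks whose MSE is governed by a chosen pattern of interference. We first describe the channels, and then bound the MSE from both sides.

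### A. Construction

A *template* consists of a finite set $\mathcal C$ of classes, a set of $V$ types, a class $p(v)$ for each type $v$, and rational numbers $a_v>0$ and $b_{vu}\ge0$. The number $a_v$ is the array gain of type $v$, and $b_{vu}$ is the interference that $v$ causes to $u$. Put

$$a_*\triangleq1+\sum_va_v,\qquad b_*\triangleq1+\max_v\sum_ub_{vu}.$$

Choose an integer $J\ge b_*$ and let $R=JV$. Let $u_1,\dots,u_R$ be a list containing every type exactly $J$ times. Choose a prime $d>\max(R,a_*)$ and put $m=2(d-1)$.

The source streams are indexed by $(p,i)\in\mathcal C\times\mathbb Z_d$, so that $N_S=|\mathcal C|d$, and $\mathbf R_s=\mathbf I$. The destination antennas are indexed by pairs $(v,i)$ with $i\in\mathbb Z_d$. There is one relay $k=(v,i,t,\zeta)$ for each type $v$, each $i\in\mathbb Z_d$, each $t\in\mathbb Z_d\setminus\{0\}$ and each sign $\zeta=\pm1$. Its channels are

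$$\mathbf h_k=\sqrt{\frac{a_v}{m}}\,\mathbf e_{p(v),i},\qquad \mathbf g_k=\mathbf e_{v,i}+\zeta\sum_{l=1}^R\sqrt{\frac{b_{vu_l}}{J}}\,\mathbf e_{u_l,\,i+lt}. \tag{6}$$

The indices $i+lt$, $0\le l\le R$, are distinct. Hence $\|\mathbf g_k\|_2^2\le b_*$. Also $\|\mathbf h_k\|_2\le1$ and $M=Vdm$.

The $m$ relays with a given $(v,i)$ observe the same stream and all reach antenna $(v,i)$. Their other links are scattered over the array. We shall see that the scattered links deliver noise but provide almost no array gain.

Let $\mathbf Q[p,i;u,j]$ be the $L\times L$ block of $\mathbf Q$ leading from antenna $(u,j)$ to stream $(p,i)$. Define

$$\mathbf K_{v,i}\triangleq\mathbf Q[p(v),i;v,i],\qquad \mathbf A_v\triangleq\frac1d\sum_{i\in\mathbb Z_d}\mathbf K_{v,i}^H\mathbf K_{v,i}. \tag{7}$$

### B. An Achievable MSE

*Proposition 1:* Let $\mathbf E_v$ be orthogonal projections on $\mathbb C^L$, and let $a,\nu>0$. Suppose that $a_v=a$ whenever $\mathbf E_v\ne\mathbf 0$, and that for all classes $p$ and types $v$,

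$$\sum_{u:\,p(u)=p}\mathbf E_u=\nu\mathbf I,\qquad \sum_ub_{vu}\tau(\mathbf E_u\mathbf E_v)\le2\tau(\mathbf E_v). \tag{8}$$

Then some linear design of block length $L$ has $D\le4/(a\nu)$. Each relay uses power at most $2/m$, and the total power is at most $2\nu N_S$.

*Proof:* Give every relay of type $v$ the matrix $\mathbf F_k=\mathbf E_v/\sqrt m$. Set $\mathbf K_{v,i}=\mathbf E_v/(\nu\sqrt a)$ and make all other blocks of $\mathbf Q$ zero.

The signals on the scattered links cancel between $\zeta=1$ and $\zeta=-1$. By (8), the remaining links deliver each stream with unit gain. Thus the first term of (4) vanishes. Moreover,

$$\|\mathbf Z_k\mathbf F_k\|^2=\frac{\tau(\mathbf E_v)+\sum_ub_{vu}\tau(\mathbf E_u\mathbf E_v)}{ma\nu^2}\le\frac{3\tau(\mathbf E_v)}{ma\nu^2}.$$

Since $d\sum_v\tau(\mathbf E_v)=\nu N_S$, the second term of (4) is at most $3N_S/(a\nu)$ and the third equals $N_S/(a\nu)$. Finally, relay $k$ has power at most $2\tau(\mathbf E_v)/m$. ∎

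### C. A Bound for All Linear Designs

*Proposition 2:* Given a template and rational $\lambda,\eta\in(0,1]$, one can compute $J$ and $d$, bounded by a fixed polynomial in $V,a_*,b_*,1/\lambda,1/\eta$, with the following property. For every $L$ and $P$, every linear design with total power at most $P$ and $\|\mathbf Q\|_{\rm op}\le1$ satisfies $\sum_v\tau(\mathbf A_v)\le|\mathcal C|$ and

$$1-D\le\frac1{|\mathcal C|}\sum_va_v\,\tau(\mathbf A_v\boldsymbol\Xi_v^{-1})+\frac{\lambda P}{N_S}+\eta, \tag{9}$$

where

$$\boldsymbol\Xi_v\triangleq\lambda\mathbf I+\sum_ub_{vu}\mathbf A_u. \tag{10}$$

*Proof:* See Appendix A. ∎

The network does not depend on $L$. This allows (9) to be used for blocks of unbounded length.

## IV. SYMBOL-BY-SYMBOL DESIGN

In this section $L=1$, so that each $\mathbf A_v$ is a nonnegative number $A_v$.

### A. Local Minima

For $\mathbf Q\ne\mathbf 0$, let $D_{\min}(\mathbf Q)$ be the infimum of $D$ over feasible relays and scalar multiples of $\mathbf Q$. Up to normalization, this is the function that is evaluated in [5, Th. 7] and minimized by steepest descent in [5, Sec. V].

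*Theorem 3:* For every rational $\varepsilon\in(0,1/2)$, there are a network with $\mathbf R_s=\mathbf I$ and a sum power budget for which $D_{\min}$ has a local minimum of value at least $1-\varepsilon$, although its global minimum is at most $\varepsilon$.

*Proof:* Take one class and two types, with

$$a_1=\frac4\varepsilon,\quad a_2=\frac\varepsilon2,\quad b_{11}=b_{22}=1,\quad b_{12}=b_{21}=\Gamma\triangleq\frac{30(a_1+a_2)}\varepsilon.$$

Apply Proposition 2 with $\lambda=\varepsilon/60$, $\eta=\varepsilon/30$ and $P=2N_S$. Whenever $\|\mathbf Q\|_{\rm op}\le1$,

$$1-D\le\frac{a_1A_1}{\lambda+A_1+\Gamma A_2}+\frac{a_2A_2}{\lambda+A_2+\Gamma A_1}+\frac\varepsilon{15}. \tag{11}$$

The right side is below $\varepsilon$ if $A_1\le A_2$. It is at most $\varepsilon/10$ if $A_1=A_2$.

Proposition 1 with $(E_1,E_2)=(1,0)$ gives $D\le\varepsilon$. With $(E_1,E_2)=(0,1)$, it gives a design with unit signal gain and some MSE $e\le8/\varepsilon$. This design has $A_1=0<A_2$ and $\|\mathbf Q\|_{\rm op}^2=\|\mathbf Q\|^2/N_S\le e$. Dividing $\mathbf Q$ by $1+e$ yields $\|\mathbf Q\|_{\rm op}\le1/2$ and $1-D=1/(1+e)>\varepsilon/9$.

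Let $(\mathbf F_0,\mathbf Q_0)$ minimize $D$ over the compact set of feasible designs with $\|\mathbf Q\|_{\rm op}\le1$ and $A_1\le A_2$. The preceding bounds show that $D>1-\varepsilon$ and $A_1<A_2$ at this point. The matrix $\mathbf Q_0$ is the MMSE equalizer for $\mathbf F_0$, since otherwise a small step toward that equalizer would reduce $D$ within the set. By (5), neither auxiliary constraint is active. Hence $(\mathbf F_0,\mathbf Q_0)$ is a local minimizer of the joint problem. It uses full power, since otherwise we could scale $\mathbf F_0$ up and $\mathbf Q_0$ down.

It remains to pass to $D_{\min}$. Let $\mathcal P(\mathbf F)$ denote the total power. For $\mathbf F\ne\mathbf 0$, put $\theta=\sqrt{\mathcal P(\mathbf F)/P}$. The full-power design $(\mathbf F/\theta,\theta\mathbf Q)$ has the MSE (4) with the last term replaced by $\|\mathbf Q\|^2\mathcal P(\mathbf F)/P$. This is a strictly convex quadratic in $\mathbf F$. Its minimum is $N_SD_{\min}(\mathbf Q)$, and its minimizer is continuous in $\mathbf Q\ne\mathbf 0$.

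At $\mathbf Q_0$, the point $\mathbf F_0$ minimizes this quadratic locally, and hence globally. The design attaining $D_{\min}(\mathbf Q)$ therefore tends to $(\mathbf F_0,\mathbf Q_0)$ as $\mathbf Q\to\mathbf Q_0$. Thus $D_{\min}(\mathbf Q)\ge D_{\min}(\mathbf Q_0)>1-\varepsilon$ near $\mathbf Q_0$. ∎

### B. Computational Complexity

*Theorem 4:* There is an absolute constant $c>0$ such that, for networks with $\mathbf R_s=\mathbf I$, it is NP-hard to distinguish

$$D_1^{\rm lin}\le M^{-c}\qquad\text{from}\qquad D_1^{\rm lin}\ge1-M^{-c}.$$

This holds under a sum power constraint and under equal per-relay constraints.

*Proof:* For a graph with $V$ vertices and independence number $\alpha$, it is NP-hard to distinguish $\alpha\ge V^{3/4}$ from $\alpha\le V^{1/4}$ [16]. Take one class and let the types be the vertices. Set $a_v=1/\lceil\sqrt V\rceil$. Let $b_{vu}=1$ if $u$ and $v$ are equal or adjacent, and $b_{vu}=0$ otherwise.

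Apply Proposition 2 with $\lambda=1/(2V^2)$ and $\eta=1/V$. The network is constructed in time polynomial in $V$. Use either the budget $2/m$ at each relay or the sum of these budgets, $P=2VN_S$.

If $\alpha\ge V^{3/4}$, let $E_v$ be the indicator of a maximum independent set. Proposition 1 with $\nu=\alpha$ gives $D\le8V^{-1/4}$ under either constraint.

For the converse, we use the weighted Caro–Wei argument. Give the vertices with $A_v>0$ independent exponential clocks of rates $A_v$. The vertices that ring before all their neighbors form an independent set. Taking its expected size gives

$$\sum_{v:\,A_v>0}\frac{A_v}{\sum_ub_{vu}A_u}\le\alpha.$$

If $\alpha\le V^{1/4}$, then (9) gives $1-D\le V^{-1/4}+2/V\le3V^{-1/4}$. Since $M$ is polynomial in $V$, there is $c>0$ with $8V^{-1/4}\le M^{-c}$ for all large $V$. ∎

## V. LINEAR BLOCK DESIGN

For $L>1$, the matrices $\mathbf A_v$ need not commute. Independent sets are then replaced by matrix strategies for a game. Quantum information enters only through the known results in Proposition 5. All signals in the network remain classical.

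### A. Projection Games

In a *projection game*, a referee draws questions $(p,z)$ from a finite rational distribution, with $p$ uniform on a set $\mathcal C$. The first player sees $p$ and gives an answer $\alpha$ from a finite nonempty set $\mathcal A_p$. The second player sees $z$. They win if the second answer equals a prescribed value $\phi_{pz}(\alpha)$.

A *measurement* is a family of positive semidefinite matrices summing to $\mathbf I$. It is *projective* if its members are orthogonal projections. Define

$$\omega_L\triangleq\max\ \mathrm E\sum_{\alpha\in\mathcal A_p}\tau\big(\mathbf M_{p\alpha}\mathbf M'_{z,\phi_{pz}(\alpha)}\big), \tag{12}$$

where the maximum is over measurements on $\mathbb C^L$, one for each question. This is a winning probability with a maximally entangled state. It is therefore at most the entangled value $\omega^*$, the supremum over all finite-dimensional entangled strategies.

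We call the game *perfect* if, for some $L$, there are projective measurements with

$$\mathbf E_{p\alpha}\preceq\mathbf E'_{z,\phi_{pz}(\alpha)}\quad\text{whenever }\Pr(p,z)>0. \tag{13}$$

*Proposition 5 ([11], [17]):* From a Turing machine and a rational $\sigma\in(0,1/2)$, one can compute a projection game that is perfect if the machine halts, and has $\omega^*\le\sigma$ otherwise. Moreover, $\log|\mathcal A_p|\le C_0\log(1/\sigma)$, where $C_0$ is computable from the machine.

*Proof:* We recall how the known results combine; see also [10, Sec. 4] and [18, Sec. 2.5]. By [11, Th. 12.6], one can compute a finite two-player game with the following properties. If the machine does not halt, its entangled value is at most $1/2$. If the machine halts, there are projective measurements on a common finite-dimensional space which commute for each possible pair of questions and have zero product for each losing pair of answers.

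Give both questions to the first player, whose answers are now the winning pairs. Give one of the two questions to the second player, and check agreement. In the halting case, the products of the commuting projections satisfy (13). Otherwise, this projection game has value at most $\sqrt{3/4}$ [18, Lemma 2.6]. If some question pair has no winning answers, the machine does not halt, and we use a fixed projection game of value $1/2$ instead.

The theorem of [17] bounds the entangled value of the $n$-fold parallel repetition of a projection game by

$$\big(1-C_1(1-\omega^*)^{C_2}\big)^{n/2},$$

with absolute constants $C_1,C_2>0$. Thus $n=O(\log(1/\sigma))$ suffices. Tensor products preserve (13). Finally, splitting the first player's questions into equally likely copies makes $p$ uniform without changing the value. ∎

### B. Extracting a Strategy

We associate a template with the game. Its classes are the questions in $\mathcal C$, and its types are the pairs $(p,\alpha)$.

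Draw $z$, and then draw $p$ and $q$ independently given $z$. Say that answers $\alpha\in\mathcal A_p$ and $\beta\in\mathcal A_q$ *agree* if $\phi_{pz}(\alpha)=\phi_{qz}(\beta)$, and *conflict* otherwise. For $v=(q,\beta)$ and $u=(p,\alpha)$, set

$$b_{vu}=\mathbb 1[p=q]+\sum_z\Pr(z|q)\Pr(p|z)\big(1+\Gamma\,\mathbb 1[\alpha,\beta\text{ conflict}]\big). \tag{14}$$

The term containing $\Gamma$ penalizes conflicts. The other terms provide second-moment bounds that allow us to normalize the $\mathbf A_v$ into measurements.

*Proposition 6:* Let $c,\lambda\in(0,1]$ and $\Gamma=64/c^4$. Let $\mathbf A_v\succeq\mathbf 0$ be $L\times L$ matrices with $\sum_v\tau(\mathbf A_v)\le|\mathcal C|$, and define $\boldsymbol\Xi_v$ by (10) and (14). If

$$\Psi\triangleq\frac1{|\mathcal C|}\sum_v\tau(\mathbf A_v\boldsymbol\Xi_v^{-1})\ge c,$$

then $\omega_L\ge\lambda c^8/4096$.

*Proof:* 1) *Moment bounds.* Define

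$$\mathbf X_v\triangleq\boldsymbol\Xi_v^{-1}\mathbf A_v^{1/2},\quad \mathbf B_v\triangleq\mathbf X_v\mathbf X_v^H,\quad \mathbf A_p\triangleq\sum_\alpha\mathbf A_{p\alpha},\quad \mathbf B_q\triangleq\sum_\beta\mathbf B_{q\beta}.$$

Since $\boldsymbol\Xi_{q\beta}\succeq\lambda\mathbf I+\mathbf A_q$, we have $\Psi\le1$. Summing the identity $\tau(\boldsymbol\Xi_v\mathbf B_v)=\tau(\mathbf A_v\boldsymbol\Xi_v^{-1})$ over $v$ gives

$$\lambda\mathrm E\tau(\mathbf B_q)+\mathrm E\tau(\mathbf A_q\mathbf B_q)+\mathrm E\tau(\mathbf A_p\mathbf B_q)+\Gamma\,\mathrm E\sum_{\rm conflict}\tau(\mathbf A_{p\alpha}\mathbf B_{q\beta})=\Psi\le1. \tag{15}$$

All four terms are nonnegative. By assumption, we also have $\mathrm E\tau(\mathbf A_p)\le1$.

2\) *Truncation.* Put $K=8/c^2$. Let $\boldsymbol\Pi_p$ be the spectral projection of $\mathbf A_p$ for $[0,K]$, and $\boldsymbol\Pi'_q$ that of $\mathbf B_q$ for $[0,K/\lambda]$. Markov's inequality gives

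$$\mathrm E\tau(\mathbf I-\boldsymbol\Pi_p)\le1/K,\qquad \mathrm E\tau(\mathbf I-\boldsymbol\Pi'_q)\le1/K. \tag{16}$$

Let $\mathbf C_{pq}$ and $\tilde{\mathbf C}_{pq}$ be the block matrices whose $(\alpha,\beta)$ blocks are, respectively,

$$\mathbf A_{p\alpha}^{1/2}\mathbf X_{q\beta}\qquad\text{and}\qquad\mathbf A_{p\alpha}^{1/2}\boldsymbol\Pi_p\boldsymbol\Pi'_q\mathbf X_{q\beta}.$$

Then $\|\mathbf C_{pq}\|^2=\tau(\mathbf A_p\mathbf B_q)$. Since $\boldsymbol\Pi_p$ commutes with $\mathbf A_p$ and $\boldsymbol\Pi'_q$ commutes with $\mathbf B_q$,

$$\tau(\mathbf C_{pq}^H\tilde{\mathbf C}_{pq})=\tau(\mathbf A_p\boldsymbol\Pi_p\boldsymbol\Pi'_q\mathbf B_q)=\|\tilde{\mathbf C}_{pq}\|^2. \tag{17}$$

In particular, both $\|\tilde{\mathbf C}_{pq}\|$ and $\|\mathbf C_{pq}-\tilde{\mathbf C}_{pq}\|$ are at most $\|\mathbf C_{pq}\|$.

3\) *The truncated matrices are not small.* We have $\mathrm E\tau(\mathbf C_{qq})=\Psi$. The matrix $\mathbf C_{qq}-\tilde{\mathbf C}_{qq}$ factors through $\mathbf I-\boldsymbol\Pi_q\boldsymbol\Pi'_q$. Its rank is therefore at most $\mathrm{rank}(\mathbf I-\boldsymbol\Pi_q)+\mathrm{rank}(\mathbf I-\boldsymbol\Pi'_q)$. By (1), (15), (16) and the Cauchy–Schwarz inequality,

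$$|\mathrm E\tau(\tilde{\mathbf C}_{qq})|\ge c-\sqrt{2/K}=c/2.$$

For fixed $z$, form the square matrix with blocks $\sqrt{\Pr(p|z)\Pr(q|z)}\,\tilde{\mathbf C}_{pq}$. It factors through $\mathbb C^L$, so its rank is at most $L$. Applying (1) and averaging over $z$ gives

$$\mathrm E\|\tilde{\mathbf C}_{pq}\|^2\ge|\mathrm E\tau(\tilde{\mathbf C}_{qq})|^2\ge c^2/4. \tag{18}$$

4\) *The agreeing blocks.* The expected total squared norm of the agreeing blocks of $\tilde{\mathbf C}_{pq}$ is

$$w\triangleq\mathrm E\sum_{\rm agree}\tau\big(\boldsymbol\Pi_p\mathbf A_{p\alpha}\boldsymbol\Pi_p\ \boldsymbol\Pi'_q\mathbf B_{q\beta}\boldsymbol\Pi'_q\big).$$

Split the inner product in (17) into agreeing and conflicting blocks, and apply the Cauchy–Schwarz inequality to each part. By (15) and (18),

$$c^2/4\le\sqrt w+\Gamma^{-1/2}.$$

Hence $w\ge c^4/64$.

Finally, define

$$\mathbf M_{p\alpha}=\frac1K\boldsymbol\Pi_p\mathbf A_{p\alpha}\boldsymbol\Pi_p,\qquad \mathbf M'_{z\gamma}=\frac\lambda K\sum_q\Pr(q|z)\sum_{\beta:\,\phi_{qz}(\beta)=\gamma}\boldsymbol\Pi'_q\mathbf B_{q\beta}\boldsymbol\Pi'_q.$$

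Each family sums to at most $\mathbf I$. Adding the remainder to any one answer produces a measurement and cannot decrease the expression in (12). Thus $\omega_L\ge\lambda w/K^2\ge\lambda c^8/4096$. ∎

### C. Undecidability

*Theorem 7:* From a Turing machine and a rational $\delta\in(0,1/2)$, one can compute a network with $\mathbf R_s=\mathbf I$ such that, for $P=2N_S$:

1) if the machine halts, $D^{\rm lin}(P)\le\delta$;
2) otherwise, $D^{\rm lin}(P/\delta)\ge1-\delta$.

*Proof:* Put

$$\lambda=\frac{\delta^2}6,\quad c=\frac{\delta^2}{12},\quad\Gamma=\frac{64}{c^4},\quad\eta=\frac\delta3,\quad\sigma=\frac{\lambda c^8}{5000}.$$

Take the game of Proposition 5 and the template (14), with $a_v=4/\delta$ for all $v$. Build the network of Proposition 2.

Suppose the machine halts. By (13), conflicting answers have orthogonal projections $\mathbf E_v$. Hence (14) gives $\sum_ub_{vu}\tau(\mathbf E_u\mathbf E_v)=2\tau(\mathbf E_v)$. Proposition 1 with $\nu=1$ proves 1).

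If $\omega_L\le\sigma$, Proposition 6 gives $\Psi<c$ for every design of block length $L$ with $\|\mathbf Q\|_{\rm op}\le1$. At power $P/\delta$, each of the three terms in (9) is then at most $\delta/3$. Thus, for every $L$,

$$\omega_L\le\sigma\quad\Longrightarrow\quad D_L^{\rm lin}(P/\delta)\ge1-\delta. \tag{19}$$

This proves 2). ∎

The same networks give a result for the achievable rate. Let the source now choose any block covariance $\boldsymbol\Sigma$ with $\tau(\boldsymbol\Sigma)\le N_S$. Define $R^{\rm lin}(P)$ as the supremum of $(LN_S)^{-1}\log\det(\mathbf I+\boldsymbol\Sigma\mathbf W)$ over $L$, $\boldsymbol\Sigma$ and linear relays of total power at most $P$.

*Corollary 8:* For every $\varepsilon\in(0,1)$, no algorithm distinguishes $R^{\rm lin}(P)\ge1/\varepsilon$ from $R^{\rm lin}(P)\le\varepsilon$.

*Proof:* See Appendix B. ∎

## VI. ARBITRARY RELAY PROCESSING

### A. Removing the Gain From Nonlinear Processing

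We replace each relay by a group of relays with weak observations of its input. The linear parts of their transmissions add coherently, and everything else is attenuated. The old relay noises become additional source streams of small variance, so the new network still has the form (2).

*Proposition 9:* Given a network $\mathcal N$ with $\mathbf R_s=\mathbf I$ and rational numbers $\bar P>0$ and $\eta\in(0,1)$, one can compute a network $\mathcal N'$ whose streams have at most two distinct variances, such that for all $L$ and $P\le\bar P$,

$$D_L^{\rm lin}(\mathcal N',P)\le D_L^{\rm lin}(\mathcal N,P)+\eta, \tag{20a}$$

$$D_L^{\rm all}(\mathcal N',P)\ge D_{2L}^{\rm lin}(\mathcal N,P)-\eta. \tag{20b}$$

*Proof:* See Appendix C. ∎

### B. The Main Theorem

*Theorem 10:* From a Turing machine and a rational $\varepsilon\in(0,1/2)$, one can compute a power budget $P$ and a network of the form (2), whose streams have at most two distinct variances, such that:

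1) if the machine halts, $D^{\rm lin}(P)\le\varepsilon$;
2) otherwise, $D^{\rm all}(P/\varepsilon)\ge1-\varepsilon$.

Consequently, no algorithm distinguishes networks satisfying the first inequality from networks satisfying the second.

*Proof:* Apply Theorem 7 with $\delta=\varepsilon/2$, and then Proposition 9 with $\eta=\varepsilon/2$ and $\bar P=P/\delta$. Inequality (20a) gives 1), and (20b) gives 2). An algorithm that distinguished the cases would solve the halting problem. ∎

*Corollary 11:* The following statements hold for the class of networks in Section II.

1) For no $e<1/2$ can an algorithm always estimate $D^{\rm lin}(P)$, or always estimate $D^{\rm all}(P)$, with error at most $e$.
2) For every $\varepsilon\in(0,1/2)$, distinguishing $D^{\rm lin}\le\varepsilon$ from $D^{\rm all}\ge1-\varepsilon$ is also undecidable under per-relay constraints with given, possibly unequal, budgets.
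3) For every computable function $f$ and every $\varepsilon\in(0,1/2)$, some network and budget satisfy $D^{\rm lin}(P)\le\varepsilon$, while $D_L^{\rm all}(P)\ge1-\varepsilon$ for all $L\le f(M)$.

*Proof:* We may take $\varepsilon$ rational.

1\) Use Theorem 10 with $\varepsilon<1/2-e$.

2\) For the network in Theorem 10, list all budgets $P_k=n_kP/M$, where the $n_k$ are positive integers with sum at most $2M$. If the machine halts, rounding up the powers of a good design shows that one listed instance has $D^{\rm lin}\le\varepsilon$. Otherwise, all have $D^{\rm all}\ge1-\varepsilon$, since $2P\le P/\varepsilon$. Run a hypothetical test on the listed instances in parallel, until one is declared good or all are declared bad. This decides halting.

3\) Suppose the statement fails. Then the network of each halting machine has $D_L^{\rm all}(P)<1-\varepsilon$ for some $L\le f(M)$. By (20b) and (19), its game has $\omega_{2L}>\sigma$. This never happens for a non-halting machine. For given $L$, the condition $\omega_{2L}>\sigma$ is a first-order sentence over the reals, which is decidable by Tarski's theorem. Checking $L=1,\dots,f(M)$ would decide halting. ∎

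## VII. CONCLUSION

We have determined the best worst-case accuracy with which an algorithm can estimate the normalized minimum MSE of a MIMO multi-relay network with block processing. It is $1/2$, the accuracy of ignoring the network. This holds for linear designs with a white source, and for arbitrary schemes when the streams may have two variances. For linear symbol-by-symbol designs, an analogous gap is NP-hard to resolve and can separate a local minimum from the global one.

The proofs use large networks with specially arranged channels. They leave open the best accuracy for a fixed number of multi-antenna relays, the all-or-nothing statement for nonlinear schemes with a white source, and the behavior of local search on the small random channels simulated in [5].

## APPENDIX A
## PROOF OF PROPOSITION 2

The first assertion follows from $d\sum_v\tau(\mathbf A_v)\le\|\mathbf Q\|^2\le N_S$.

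As in [5], we eliminate the relaying matrices for a fixed equalizer. For $k=(v,i,t,\zeta)$, let $\mathbf Z_{k,0}$ be the block of $\mathbf Z_k$ in row $(p(v),i)$. Expand the first term of (4), discard its quadratic part, and discard $\|\mathbf Q\|^2$. Since $\sum_k\|\mathbf F_k\|^2\le P$,

$$N_S(1-D)\le\lambda P+\sum_k\Big[2\sqrt{\tfrac{a_v}m}\,\mathrm{Re}\,\tau(\mathbf Z_{k,0}\mathbf F_k)-\tau\big(\mathbf F_k^H(\lambda\mathbf I+\mathbf Z_k^H\mathbf Z_k)\mathbf F_k\big)\Big].$$

Completing the squares gives

$$1-D\le\frac{\lambda P}{N_S}+\frac1{|\mathcal C|}\sum_va_v\,\mathrm E\,\tau\big(\mathbf Z_{k,0}^H\mathbf Z_{k,0}(\lambda\mathbf I+\mathbf Z_k^H\mathbf Z_k)^{-1}\big). \tag{21}$$

Here and in the rest of this appendix, $\mathrm E$ averages over the $dm$ relays of type $v$.

Fix $v$. Put $u_0=v$, $c_0=1$, and $c_l=\zeta\sqrt{b_{vu_l}/J}$ for $1\le l\le R$, so that $|c_l|\le1$. Put $j_l=i+lt$. Since $d>R$ is prime, $(j_l,j_{l'})$ is uniform on the ordered pairs of distinct elements of $\mathbb Z_d$ whenever $l\ne l'$.

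The block of $\mathbf Z_k$ in row $(p(u_l),j_l)$ is

$$\mathbf Z_{k,l}=c_l\mathbf K_{u_l,j_l}+\boldsymbol\Delta_l,\qquad \boldsymbol\Delta_l\triangleq\sum_{l'\ne l}c_{l'}\mathbf Q[p(u_l),j_l;u_{l'},j_{l'}].$$

The squared norms of the blocks in any block column of $\mathbf Q$ sum to at most 1. Conditioning on $j_{l'}$ shows that each term of $\boldsymbol\Delta_l$ has mean squared norm at most $1/(d-1)$. Therefore

$$\mathrm E\|\boldsymbol\Delta_l\|^2\le R^2/(d-1). \tag{22}$$

Let $\mathbf Y$ stack $\mathbf Z_{k,1},\dots,\mathbf Z_{k,R}$, and let $\mathbf Y_0$ stack the corresponding blocks $c_l\mathbf K_{u_l,j_l}$. The selected rows are distinct, so $\mathbf Z_k^H\mathbf Z_k\succeq\mathbf Y^H\mathbf Y$. The spectral norms of $\mathbf Y$, $\mathbf Y_0$, $\mathbf Z_{k,0}$ and $\mathbf K_{v,i}$ are all at most $\sqrt{b_*}\le b_*$. With $\kappa\triangleq R^{3/2}/\sqrt{d-1}$, (22) gives

$$\mathrm E\|\mathbf Y^H\mathbf Y-\mathbf Y_0^H\mathbf Y_0\|\le2b_*\kappa,\qquad \mathrm E\|\mathbf Z_{k,0}^H\mathbf Z_{k,0}-\mathbf K_{v,i}^H\mathbf K_{v,i}\|\le2b_*\kappa. \tag{23}$$

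For each type $u$, the Hermitian matrices $\mathbf S_j\triangleq\mathbf K_{u,j}^H\mathbf K_{u,j}-\mathbf A_u$ sum to zero and have $\|\mathbf S_j\|\le1$. For $l\ne l'$,

$$\mathrm E\tau(\mathbf S_{j_l}\mathbf S_{j_{l'}})=-\frac1{d(d-1)}\sum_j\|\mathbf S_j\|^2\le0.$$

The average of $\mathbf S_{j_l}$ over the $J$ indices $l\ge1$ with $u_l=u$ thus has mean squared norm at most $1/J$. It follows that

$$\mathrm E\Big\|\mathbf Y_0^H\mathbf Y_0-\sum_ub_{vu}\mathbf A_u\Big\|\le b_*/\sqrt J. \tag{24}$$

We now make three replacements in the expectation in (21).

1) Replacing $\mathbf Z_k^H\mathbf Z_k$ by $\mathbf Y^H\mathbf Y$ can only increase it.
2) Replacing $\mathbf Z_{k,0}^H\mathbf Z_{k,0}$ by $\mathbf K_{v,i}^H\mathbf K_{v,i}$ changes it by at most $2b_*\kappa/\lambda$, by (1) and (23).
3) Replacing $\lambda\mathbf I+\mathbf Y^H\mathbf Y$ by $\boldsymbol\Xi_v$ changes it by at most $b_*(2\kappa+J^{-1/2})/\lambda^2$. This uses the resolvent identity, (23), (24) and $\|\mathbf K_{v,i}\|_{\rm op}\le1$.

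The resulting expectation is $\tau(\mathbf A_v\boldsymbol\Xi_v^{-1})$. Thus (9) holds as soon as

$$a_*b_*\lambda^{-2}(4\kappa+J^{-1/2})\le\eta.$$

Choose $J$ first and then $d$. Both can be taken polynomially bounded, by Bertrand's postulate.

## APPENDIX B
## PROOF OF COROLLARY 8

Use the network of Theorem 7, with $\delta$ chosen below. Let $\mu_j$ be the eigenvalues of $\mathbf W$.

If the machine halts, the average of $1/(1+\mu_j)$ is at most $\delta$ for some feasible design with $\boldsymbol\Sigma=\mathbf I$. Jensen's inequality gives $R^{\rm lin}(P)\ge\log(1/\delta)$.

Suppose that it does not halt. Relays that are feasible for any $\boldsymbol\Sigma$ satisfy $\sum_k\|\mathbf F_k\|^2\le P$. With a white source, they would use power at most $2P\le P/\delta$. By Theorem 7, the average of $\mu_j/(1+\mu_j)$ is at most $\delta$.

Write $\mathbf T=\mathbf B(\mathbf H\otimes\mathbf I)$ and $\mathbf N=\mathbf I+\mathbf B\mathbf B^H$, where $\mathbf H$ has rows $\mathbf h_k^T$ and $\mathbf B$ maps the relay inputs to the destination. Then $\mathbf W\preceq\mathbf H^T\mathbf H\otimes\mathbf I$, so

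$$\mu_j\le\mu_*\triangleq(4/\delta)\max_p|\mathcal A_p|.$$

Let $s_j$ be the diagonal entries of $\boldsymbol\Sigma$ in an eigenbasis of $\mathbf W$. Their average is at most 1. By Hadamard's inequality, the rate is at most the average of

$$\log(1+s_j\mu_j)\le\sqrt\delta\,s_j+\log(1+\mu_j/\sqrt\delta).$$

Treating $\mu_j\le1$ and $\mu_j>1$ separately gives

$$R^{\rm lin}(P)\le3\sqrt\delta+2\delta\log(1+\mu_*/\sqrt\delta).$$

By Proposition 5, $\log\mu_*=O(\log(1/\delta))$, with a constant computable from the machine. We can therefore compute $\delta$ for which the last bound is at most $\varepsilon$ and $\log(1/\delta)\ge1/\varepsilon$.

## APPENDIX C
## PROOF OF PROPOSITION 9

The symbols $N_S$, $M$, $\mathbf s$, $\mathbf x_k$ and $\mathbf w_k$ refer to $\mathcal N$. Put $g^2=\sum_k\|\mathbf g_k\|_2^2$ and $\mu=\eta N_S/(2M)$. Choose $\rho<1$ to be the reciprocal of an integer, with

$$\xi\triangleq6\rho g^2\bar P/N_S\le(\eta/8)^2.$$

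The source of $\mathcal N'$ consists of $\mathbf s$ and the $M$ streams $\sqrt\mu\,\mathbf w_k$. The added streams carry less than a fraction $\eta/2$ of the source energy.

Let $\mathbf u_k=\mathbf x_k/\sqrt{1+\|\mathbf h_k\|_2^2}$. This is a standard Gaussian vector and a memoryless linear function of the new source. Replace relay $k$ by relays $(k,l)$, $1\le l\le\rho^{-2}$. Relay $(k,l)$ has forward channel $\sqrt\rho\,\mathbf g_k$ and observes $\sqrt{\rho/(1-\rho)}\,\mathbf u_k+\mathbf w_{kl}$, where $\mathbf w_{kl}$ is fresh unit noise. Equivalently, it observes

$$\mathbf u_{kl}=\sqrt\rho\,\mathbf u_k+\sqrt{1-\rho}\,\mathbf w_{kl}.$$

All channel coefficients still have rational squares.

*Proof of (20a):* Write a linear design for $\mathcal N$ as $\mathbf y_k=\mathbf U_k\mathbf u_k$, with its MMSE equalizer. Let relay $(k,l)$ send $\rho\mathbf U_k\mathbf u_{kl}$. The total power is unchanged.

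The destination receives its old signal plus independent noise of expected energy at most $\rho g^2PL$. Use the old equalizer for $\mathbf s$, and estimate the added streams by zero. By (5), the normalized MSE increases by at most $\xi+\eta/2\le\eta$.

*Proof of (20b):* Consider any scheme for $\mathcal N'$, and let $P_k$ be the total power of group $k$. Regard complex vectors as real vectors of twice the length. Decompose each transmission orthogonally as

$$\mathbf y_{kl}=\mathrm E\mathbf y_{kl}+\mathbf U_{kl}\mathbf u_{kl}+\boldsymbol\varphi_{kl}(\mathbf u_{kl}).$$

Here $\mathbf U_{kl}$ is real-linear, and $\boldsymbol\varphi_{kl}$ is orthogonal to all real-affine functions. The destination can subtract the constants, so we discard them. Then

$$\sqrt\rho\sum_l\mathbf y_{kl}=\mathbf U_k\mathbf u_k+\mathbf v_k,$$

where

$$\mathbf U_k\triangleq\rho\sum_l\mathbf U_{kl},\qquad \mathbf v_k\triangleq\sqrt{\rho(1-\rho)}\sum_l\mathbf U_{kl}\mathbf w_{kl}+\sqrt\rho\sum_l\boldsymbol\varphi_{kl}. \tag{25}$$

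There are $\rho^{-2}$ terms in each sum. The Cauchy–Schwarz inequality gives $\mathrm E\|\mathbf U_k\mathbf u_k\|_2^2\le LP_k$. By independence, the first term of $\mathbf v_k$ has expected energy at most $\rho LP_k$.

For $l\ne l'$, the Gaussian vectors $\mathbf u_{kl}$ and $\mathbf u_{kl'}$ have coordinatewise correlation $\rho$. Conditional expectation multiplies the Hermite component of degree $n$ by $\rho^n$ [19, Ch. 11]. The functions $\boldsymbol\varphi_{kl}$ contain only degrees $n\ge2$, so

$$|\mathrm E\langle\boldsymbol\varphi_{kl},\boldsymbol\varphi_{kl'}\rangle|\le\rho^2\sqrt{\mathrm E\|\boldsymbol\varphi_{kl}\|_2^2\ \mathrm E\|\boldsymbol\varphi_{kl'}\|_2^2}.$$

The second term of $\mathbf v_k$ therefore has expected energy at most $2\rho LP_k$. Hence $\mathrm E\|\mathbf v_k\|_2^2\le(1+\sqrt2)^2\rho LP_k\le6\rho LP_k$, and

$$\mathbf r=\mathbf r_0+\mathbf v,\qquad \mathrm E\|\mathbf v\|_2^2\le\xi N_SL. \tag{26}$$

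Here $\mathbf v=\sum_k\mathbf g_k\otimes\mathbf v_k$, and $\mathbf r_0$ is the output of $\mathcal N$ under the feasible real-linear relays $\mathbf U_k$.

Write $\mathbf Q\mathbf r_0=\mathrm E[\mathbf s|\mathbf r_0]$, and let $D_0\le1$ be its normalized MSE. The channels are real, so the real and imaginary parts form $2L$ uses of the same real network. Applying the same real matrices to $2L$ complex symbols gives the same normalized MSE and power. Thus $D_0\ge D_{2L}^{\rm lin}(\mathcal N,P)$, and $\|\mathbf Q\|_{\rm op}\le1$ by (5).

Given all variables except the destination noise, $\mathbf r$ and $\mathbf r_0$ are complex Gaussian with identity covariance and means differing by $\mathbf v$. Data processing for relative entropy gives

$$\mathrm{KL}(\mathbb P_{\mathbf s,\mathbf r}\,\|\,\mathbb P_{\mathbf s,\mathbf r_0})\le\mathrm E\|\mathbf v\|_2^2.$$

The conditional law of $\mathbf s$ given $\mathbf r_0$ is Gaussian, with real covariance at most $\mathbf I/2$. The relative entropy of any law with respect to such a Gaussian is at least the squared distance between their means. This follows from the Donsker–Varadhan inequality with a linear test function. The chain rule now yields

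$$\mathrm E\big\|\mathrm E[\mathbf s|\mathbf r]-\mathbf Q\mathbf r\big\|_2^2\le\mathrm E\|\mathbf v\|_2^2. \tag{27}$$

Let $D_s=\mathrm E\|\mathbf s-\mathrm E[\mathbf s|\mathbf r]\|_2^2/(N_SL)$. Since $\|\mathbf Q\mathbf r-\mathbf Q\mathbf r_0\|_2\le\|\mathbf v\|_2$, the triangle inequality, (26) and (27) give $\sqrt{D_s}\ge\sqrt{D_0}-2\sqrt\xi$. Hence

$$D_s\ge D_0-4\sqrt\xi\ge D_0-\eta/2.$$

The normalized MSE in $\mathcal N'$ is at least $D_s/(1+\eta/2)\ge D_s-\eta/2$. This proves (20b).

## REFERENCES

[1] H. Bölcskei, R. U. Nabar, O. Oyman, and A. J. Paulraj, "Capacity scaling laws in MIMO relay networks," *IEEE Trans. Wireless Commun.*, vol. 5, 2006.

[2] W. Guan and H. Luo, "Joint MMSE transceiver design in non-regenerative MIMO relay systems," *IEEE Commun. Lett.*, vol. 12, 2008.

[3] Y. Rong, X. Tang, and Y. Hua, "A unified framework for optimizing linear non-regenerative multicarrier MIMO relay communication systems," *IEEE Trans. Signal Process.*, vol. 57, 2009.

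[4] L. Sanguinetti, A. A. D'Amico, and Y. Rong, "A tutorial on the optimization of amplify-and-forward MIMO relay systems," *IEEE J. Sel. Areas Commun.*, vol. 30, 2012.

[5] C. Zhao and B. Champagne, "Joint design of multiple non-regenerative MIMO relaying matrices with power constraints," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[6] J.-J. Xiao, S. Cui, Z.-Q. Luo, and A. J. Goldsmith, "Linear coherent decentralized estimation," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[7] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[8] C. Tian, J. Chen, S. Diggavi, and S. Shamai, "Matched multiuser Gaussian source-channel communications via uncoded schemes," arXiv:1502.05428.

[9] Z.-Q. Luo, G. B. Giannakis, and S. Zhang, "Optimal linear decentralized estimation in a bandwidth constrained sensor network," in *Proc. IEEE Int. Symp. Inf. Theory*, 2005.

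[10] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[12] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

[13] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *J. ACM*, vol. 43, 1996.

[14] L. Mančinska, D. E. Roberson, and A. Varvitsiotis, "On deciding the existence of perfect entangled strategies for nonlocal games," *Chicago J. Theor. Comput. Sci.*, 2016.

[15] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory Comput.*, vol. 3, 2007.

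[17] I. Dinur, D. Steurer, and T. Vidick, "A parallel repetition theorem for entangled projection games," *Comput. Complexity*, vol. 24, 2015.

[18] A. Taller and T. Vidick, "Approximating the quantum value of an LCS game is RE-hard," arXiv:2507.22444.

[19] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, U.K.: Cambridge Univ. Press, 2014.
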